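# A $(\ln\Delta+O((\log\log n)^2))$-Approximation for Connected $k$-Median with Non-disjoint Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the connected $k$-median problem with non-disjoint clusters, we are given a metric on $n$ points and an unrelated connectivity graph on the same points. The points have to be covered by $k$ connected clusters of minimum total $k$-median cost. Eube, Luo, Reineccius, Röglin and Schmidt gave an $O(k^2\log n)$-approximation. Chatterjee, Rezvan and Vakilian obtained the factor $O(\log^2 n)$ with $O(k\log n)$ centers.

Our main result is a deterministic polynomial-time algorithm that opens $k$ centers and has approximation factor $\ln\Delta+O((\log\log n)^2)$, where $\Delta$ is the maximum degree of the connectivity graph. This is at most $(1+o(1))\ln n$ for all graphs and all $k$, and the leading constant $1$ is optimal unless P = NP. For graphs of polylogarithmic degree the factor is $O((\log\log n)^2)$. The same bounds hold if the centers are given.

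## 1 Introduction

In center-based clustering one groups the points of a metric space around $k$ centers. The $k$-median objective measures such a grouping by the total distance of the points to their centers. Without further constraints it can be approximated within a constant factor [4]. Applications, however, often restrict which sets may form a cluster, and this can change the approximability completely.

This paper is about the restriction that every cluster must be connected in a given graph. Ge et al. [13] used this model to cluster data that comes with both attributes and relationships. Drexler et al. [9] and Eube and Röglin [11] gave algorithms and lower bounds for the $k$-center objective. We consider the $k$-median objective in the following form, due to Eube et al. [10].

**Definition 1 (Non-disjoint connected $k$-median).** An instance consists of an undirected graph $G=(V,E)$ with $n$ nodes, a metric $d$ on $V$, and an integer $k\le n$. Distinct nodes may have distance $0$. A solution consists of $k$ centers and, for each center $i$, a cluster $C_i\ni i$ that is connected in $G$. The clusters must cover $V$ and may overlap. The goal is to minimize $\sum_i\sum_{v\in C_i}d(v,i)$. In the *assignment version* the centers are part of the input.

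Gupta et al. [15] proved logarithmic hardness for disjoint clusters. Eube et al. [10] raised this to $n^{1-\epsilon}$ and showed that overlap makes the problem far more tractable. Their main theorem is an $O(k^2\log n)$-approximation for the non-disjoint problem. They also gave an $O(k\log n)$-approximation for the assignment version and an $\Omega(\log n)$ lower bound for both versions.

Chatterjee, Rezvan and Vakilian [5] then worked with a configuration LP. They obtained the factor $O(\log^2n)$ for the assignment version, and the same factor for the general problem if $O(k\log n)$ centers may be opened. To our knowledge these are the best published bounds for general graphs. They leave the following question.

> What is the approximation threshold of the non-disjoint connected $k$-median problem, and can it be beaten on graphs of small degree?

### 1.1 Our results

Let $\Delta$ be the maximum degree of $G$.

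| | Assignment version | Regular version |
|---|---|---|
| Eube et al. [10] | $O(k\log n)$ | $O(k^2\log n)$ |
| Chatterjee et al. [5] | $O(\log^2 n)$ | $O(\log^2n)$ with $O(k\log n)$ centers |
| Theorems 2 and 3 | $\ln\Delta+O((\log\log n)^2)$ | $\ln\Delta+O((\log\log n)^2)$ |
| Hardness (Theorem 4) | $(1-\epsilon)\ln n$ | $(1-\epsilon)\ln n$ |

*Table 1: Approximation factors for non-disjoint clusters.*

**Theorem 2.** *The non-disjoint connected $k$-median problem has a deterministic polynomial-time algorithm with approximation factor $\ln\Delta+O((\log\log n)^2)$. In particular, it can be approximated within $(1+o(1))\ln n$.*

**Theorem 3.** *The same holds for the assignment version.*

Unlike the $O(k\log n)$ bound of [10], Theorem 3 uses the triangle inequality. A small change to the reduction of [10, 15] shows that the leading term cannot be improved.

**Theorem 4.** *Unless P = NP, neither version can be approximated within $(1-\epsilon)\ln n$ for any $\epsilon>0$, nor within $\ln\Delta-O(\ln\ln\Delta)$ for sufficiently large constant $\Delta$. This holds already for $k=2$.*

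So the threshold is $\ln n$ up to lower-order terms. We do not determine the best possible additive term in Theorem 2.

### 1.2 Outline

Section 2.1 gives the LP relaxation and an overview of the rounding. Sections 2.2 to 2.5 carry out its four steps and prove Theorem 2. Section 2.6 treats the assignment version. The first step rests on a decomposition theorem for node-capacitated flows, which is proved in Appendix A. Appendix B contains the hardness proof.

## 2 Non-disjoint Connected $k$-Median Problem

We assume that the instance is feasible and that $n$ exceeds a suitable constant, and we write $\lambda=\lceil\log_2n\rceil$. It suffices to find at most $k$ clusters, because clusters with the same center can be united and singleton clusters are free. For a function $w$ and a set $S$ we write $w(S)=\sum_{u\in S}w(u)$.

### 2.1 The relaxation and an overview

We use the LP of [10]. A $(v,c)$-cut is a node set that meets every path from $v$ to $c$. It may contain $v$ or $c$.

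$$
\begin{aligned}
\min\ &\textstyle\sum_{v,c}d(v,c)\,x_v^c\\
\text{s.t. }&\textstyle\sum_c x_v^c\ge1&&\forall v\in V,\\
&\textstyle\sum_c x_c^c\le k,\\
&\textstyle\sum_{u\in S}x_u^c\ge x_v^c&&\forall v,c\in V\text{ and all }(v,c)\text{-cuts }S,\\
&x\ge0 .
\end{aligned}
$$

By the max-flow min-cut theorem, $v$ can send a flow of value $x_v^c$ to $c$ under the node capacities $(x_u^c)_{u\in V}$. This flow formulation also shows that the LP is solvable in polynomial time. We call $V_c=\{v:x_v^c>0\}$ the *layer* of $c$ and ignore empty layers. Every layer is connected, and $x_v^c\le x_c^c$.

For each pairwise distance $D$, we solve the LP with the additional constraints $x_v^c=0$ whenever $d(v,c)>D$. We keep the solution $x$ that minimizes $B=\max\{D,\operatorname{cost}(x)\}$. Taking for $D$ the largest distance paid by an optimal clustering shows that $B\le\mathrm{OPT}$.

Suppose that $B=0$, and consider the subgraph formed by the edges whose ends have distance $0$. Every layer lies in one of its components, so each component has $\sum_c x_c^c\ge1$. Hence these components form a solution of cost $0$. From now on let $B>0$, and scale $d$ so that $B=n^2$.

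As in [10], we normalize the assignments of each node. Let
$$m_v=\sum_cx_v^c\in[1,k],\qquad f_v^c=x_v^c/m_v,\qquad \bar d_v=\sum_cf_v^c\,d(v,c).$$
The *radius* $r_v$ is the smallest power of two that is at least $\max\{16\bar d_v,1\}$. The *weight* of a node $u\in V$ with respect to $c$ is
$$w_c(u)=\max\{d(u,c),\,r_u\}.$$
Since $r_v\le32\bar d_v+1$, there are $O(\lambda)$ different radii, and
$$1\le w_c(u)\le33B\quad\text{for }u\in V_c,\qquad\qquad\sum_{u,c}w_c(u)\,x_u^c\le34B.\tag{1}$$
By Markov's inequality, for every $\rho>0$,
$$\sum_{c:\,d(v,c)>\rho r_v}f_v^c\le\frac1{16\rho}.\tag{2}$$

The rounding has four steps.

**Step 1:** We replace each layer by random connected sets and lose a factor of $O(\log\log n)$.

**Step 2:** We choose representatives by filtering, as in [4, 10]. We then sample connected sets, as in [5], but only for $O(\log\log n)$ rounds. Each node is left over with probability $1/\operatorname{polylog}n$. Bosman and Olver [2] use a similarly short sampling phase for inventory routing.

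**Step 3:** We connect each leftover node to a node of higher rank by a path on which only one node, the *hub*, has to be shared with others. This idea comes from the work of Naor, Panigrahi and Singh [18] on online node-weighted Steiner trees, which builds on the spiders of Klein and Ravi [17]. Choosing the hubs is a set cover problem with sets of size $\Delta\operatorname{polylog}n$, and it is the only source of the term $\ln\Delta$. All other losses in this step are polylogarithmic, and they are paid only for the leftover nodes.

**Step 4:** We merge clusters until at most $k$ remain. The cost of doing so depends on the sizes of the clusters but not on what their hubs cost. Therefore $\ln\Delta$ is never multiplied by a constant.

### 2.2 Obtaining bundles

The following theorem is proved in Appendix A.

**Theorem 5.** *Let $H$ be a connected graph with at most $n$ nodes, a root $c$, and node weights $1\le w(u)\le n^3$. Let $x_u\in[0,1]$ be node capacities with $x_c=1$, under which every node $v$ can send a flow of value $x_v$ to $c$. Then one can compute in polynomial time an explicit distribution over connected sets $T\ni c$ such that*
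$$\mathbb E[w(T)]=O(\log\log n)\sum_uw(u)x_u\qquad\text{and}\qquad\Pr[v\in T]\ge\min\{x_v,3/4\}\quad\text{for all }v.$$

Because of the cap $3/4$, these sets do not cover the nodes completely. To end up with $k$ centers, however, we need exact bookkeeping. We therefore let a node count as a *member* of a random set even if it belongs to the set only with constant probability.

A *bundle* $A$ consists of a layer $c_A$, a mass $z_A\in(0,1]$, a price $\kappa_A$, a set $M_A$ of members, a base node $b_A$, and an explicitly given random connected set $T_A\subseteq V_{c_A}$. We write $w_A=w_{c_A}$ and call $s_A=w_A(b_A)$ the *scale* of $A$.

**Lemma 6.** *One can compute in polynomial time a family of bundles with the following properties.*

- *(a) $\sum_Az_A\le k$, and $\Gamma:=B+\sum_Az_A\kappa_A=O(B\log\log n)$.*
- *(b) The bundles of layer $c$ that have $v$ as a member have total mass exactly $f_v^c$.*
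- *(c) Every outcome of $T_A$ contains $c_A$ and $b_A$ and has $w_A$-weight at most $\kappa_A$. Each of its nodes has weight at least $s_A$.*
- *(d) Every member of $A$ lies in $T_A$ with probability at least $1/2$.*

*Proof.* Fix a layer $c$. Apply Theorem 5 to $G[V_c]$ with weights $w_c$ and capacities $x_u^c/x_c^c$. Let $T$ be the resulting random set and $\bar w$ its expected weight.

Call an outcome *cheap* if its weight is at most $4\bar w$. This has probability at least $3/4$. Let $T'$ be $T$ conditioned on being cheap. Call $v$ a *core node* if $\Pr[v\in T]\ge3/4$. A core node lies in $T'$ with probability at least $1/2$. Among all nodes that occur in cheap outcomes take a lightest one, and fix a cheap outcome $T^\circ$ containing it.

For every outcome $S$ of $T$ create a bundle with
$$z_A=x_c^c\Pr[T=S],\qquad T_A=S\cup T^\circ\cup T',\qquad\kappa_A=w_c(S)+8\bar w .$$
Its members are the nodes of $S$ and all core nodes. Its base is a lightest node of $S\cup T^\circ$. Then (c) and (d) hold. The layer contributes $x_c^c$ to the total mass and $9x_c^c\bar w$ to $\Gamma$, so (a) follows from (1).

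A core node is a member with mass $x_c^c$. Any other node $v$ is a member with mass $x_c^c\Pr[v\in T]\ge x_v^c$. In both cases the mass is at least $f_v^c$. We reach equality by deleting memberships, which requires splitting at most one bundle for each pair $(v,c)$. Finally we discard bundles without members, so that $z_A\le1$. ∎

### 2.3 Finding representatives and settling most nodes

A bundle $A$ is *close* to $v$ if $v\in M_A$ and $d(v,c_A)\le r_v$. In this case $s_A\le w_A(v)=r_v$. By (2), the bundles close to $v$ have mass at least $15/16$.

We go through the nodes in any order. Initially no bundle is claimed. When $v$ is considered, a bundle $A$ close to $v$ is called *usable* for $v$ if $s_A<r_v$ or if $A$ is already claimed. If the usable bundles have mass less than $1/16$, then $v$ becomes a *representative* and *claims* all its other close bundles. Let $R$ be the set of representatives.

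The *anchor* $h_A$ of a bundle is the node that claimed it, or $b_A$ if it is never claimed. In both cases $w_A(h_A)=s_A$, and $h_A$ lies in some outcome of $T_A$. As radii are powers of two, we obtain the following.

**Observation 7.** *Every representative claims mass at least $7/8$. For every $v\notin R$, the usable bundles have mass at least $1/16$. Each of them satisfies $d(v,h_A)\le2r_v$ and $r_{h_A}\le r_v$, and even $r_{h_A}\le r_v/2$ if $h_A\notin R$.*

For a family of clusters whose centers include $R$, we define the *load* as $\sum_{i\in R}|C_i|\,r_i$. It will pay for the merges in Step 4.

**Lemma 8.** *Given penalties $\pi,\pi':V\to\mathbb Q_{\ge0}$, one can compute in polynomial time connected clusters $C_i\ni i$ for $i\in R$ and a set $U\subseteq V\setminus R$ with the following properties.*

- *(a) The cost and the load are $O(\Gamma\log\log n)$.*
- *(b) $\pi(U)\le\lambda^{-6}\pi(V)$ and $\pi'(U)\le\lambda^{-6}\pi'(V)$.*
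- *(c) Every $v\notin U$ has a center $\sigma(v)\in R$ with $v\in C_{\sigma(v)}$, $d(v,\sigma(v))\le4r_v$ and $r_{\sigma(v)}\le r_v$. For $i\in R$ we have $\sigma(i)=i$.*

We call the nodes outside $U$ *settled*. Property (c) implies
$$w_A(\sigma(h_A))\le5s_A\qquad\text{if }h_A\text{ is settled.}\tag{3}$$

*Proof.* For each bundle $A$ we make $t=O(\log\log n)$ independent trials. With probability $z_A$ a trial produces a *sample*. The sample is the union of a random outcome of $T_A$ and a fixed outcome that contains $h_A$. It is connected and has weight at most $2\kappa_A$. So the total weight $W$ of all samples has expectation at most $2t\Gamma$.

Order the nodes so that $R$ comes first and the other nodes follow by non-decreasing radius. For $v\notin R$, consider the samples that contain $v$ and come from bundles usable for $v$. If there are any, the *parent* of $v$ is the last of their anchors in this order. By Observation 7 the parent precedes $v$. The probability that $v$ has no parent is at most $e^{-t/32}$.

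Representatives are settled. Any other node $v$ is settled if it has a settled parent $h$, and then we set $\sigma(v)=\sigma(h)$. Starting from $C_i=\{i\}$, we add every sample with a settled anchor $h$ to $C_{\sigma(h)}$. Induction along the order, with Observation 7, shows that the clusters are connected and that (c) holds.

By (3), a node $u$ of an added sample of $A$ costs at most $w_A(u)+5s_A\le6w_A(u)$. It adds at most $s_A\le w_A(u)$ to the load. The initial load is at most $\frac87\Gamma$, because $r_i\le\kappa_A$ for every bundle $A$ claimed by $i$. Thus the cost and the load are $O(W+\Gamma)$.

Whether a node $h$ is settled depends only on the trials of bundles whose anchors precede $h$. Whether $h$ is the parent of $v$ depends only on the other trials. Hence, for $v\notin R$,
$$\Pr[v\in U]=\Pr[v\text{ has no parent}]+\sum_h\Pr[h\text{ is the parent of }v]\cdot\Pr[h\in U].\tag{4}$$
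Induction over the $O(\lambda)$ radii gives $\Pr[v\in U]\le O(\lambda)e^{-t/32}$. We choose $t$ so that this is at most $\lambda^{-6}/3$. Then
$$\frac W{6t\Gamma}+\lambda^6\frac{\pi(U)}{\pi(V)}+\lambda^6\frac{\pi'(U)}{\pi'(V)}$$
has expectation at most $1$, where a term with denominator $0$ is omitted.

Equation (4) stays valid when the results of some trials are fixed. We can therefore compute the conditional expectations and fix the trials one by one so that the expression ends up at most $1$. This gives (a) and (b). ∎

### 2.4 Connecting the remaining nodes

We first prepare, for every node, a way to connect it in case it is left over. This will tell us which penalties to use in Lemma 8.

For $v,u\in V_c$ let $\operatorname{dist}_c(v,u)$ be the minimum $w_c$-weight of a path from $v$ to $u$ in $G[V_c]$, where $u$ itself is not counted. A layer $c$ is *admissible* for $v$ if $v\in V_c$ and $d(v,c)\le\lambda r_v$.

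Given a function $g:V\to\{0,\dots,\lambda\}$, we say that $p$ *outranks* $v$ if $r_p<r_v$, or if $r_p=r_v$ and $g(p)>g(v)$.

**Definition 9 (Targets and private pairs).** Let $c$ be admissible for $v$. A *target* of $v$ in layer $c$ is a node $p\in V_c$ that outranks $v$ and satisfies $d(p,c)\le\lambda r_v$. For $u\in V_c$, the pair $(u,c)$ is *private* to $v$ if no target $p$ satisfies $\operatorname{dist}_c(p,u)\le\operatorname{dist}_c(v,u)$. Pairs in other layers are never private to $v$.

Let $c$ be admissible for $v$. As weights are positive, $(v,c)$ is private to $v$. A node $u\in V_c$ with $w_c(u)<r_v$ is a target of $v$. Therefore
$$w_c(u)\ge r_v\quad\text{if }u\in V_c\text{ is not a target of }v,\text{ and in particular if }(u,c)\text{ is private to }v.\tag{5}$$

We construct $g$ with the hitting set hierarchy of Thorup and Zwick [19].

**Lemma 10.** *One can compute $g$ such that every pair is private to at most $K=O(\lambda^3)$ nodes.*

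*Proof.* For every pair $(u,c)$ and every radius $r$, list the nodes of radius $r$ for which $c$ is admissible by non-decreasing $\operatorname{dist}_c(\cdot,u)$. There are at most $n^3$ lists.

Let $W_0=V$. Given $W_j$, consider each list that contains at least $8\lambda$ nodes of $W_j$ and take the first $8\lambda$ of them. Let $W_{j+1}\subseteq W_j$ be a greedy hitting set for these sets. It is empty if there are no such sets. Each greedy step hits at least a fraction $8\lambda/|W_j|$ of the remaining sets, so
$$|W_{j+1}|\le\frac{|W_j|}{8\lambda}(3\ln n+1)\le\frac{|W_j|}2.$$
Let $g(v)=\max\{j:v\in W_j\}\le\lambda$.

Suppose that $(u,c)$ is private to $v$ and $g(v)=j$. Then $v$ is among the first $8\lambda$ nodes of $W_j$ in the list of $(u,c)$ and $r_v$. Otherwise a node of $W_{j+1}$ would precede it, and that node is a target of $v$. There are $O(\lambda^2)$ choices of $j$ and $r_v$. ∎

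A bundle $A$ is *tied* if it has a member $i\in R$ with $w_A(i)\le5s_A$, and *free* otherwise. Let $F$ be the total mass of the free bundles. Define
$$\mathcal A_v=\{A: v\in M_A\text{ and }(c_A,c_A)\text{ is private to }v\},\qquad\Lambda_v=\sum_{(u,c)\text{ private to }v}w_c(u)\,x_u^c .$$
Every bundle lies in at most $K$ of the sets $\mathcal A_v$, and $\sum_v\Lambda_v\le34KB$ by (1). We give each node $v$ the first of the following types that applies.

- **Type 1:** The free bundles in $\mathcal A_v$ have mass at least $1/\lambda$.
- **Type 2:** The tied bundles in $\mathcal A_v$ have mass at least $1/\lambda$.
- **Type 3:** All other nodes.

Let $v$ have type 3 and let $c$ be admissible for $v$. A pair $(u,c)$ that is not private to $v$ is a *hub* for $v$ if $G[V_c]$ contains a path from $v$ to $u$ with the following property: the nodes other than $u$ are all private to $v$ in layer $c$, and their total weight is at most $\lambda\Lambda_v$. These nodes form the *leg* of $v$. Hubs and legs can be found by shortest path computations.

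**Lemma 11.** *One can compute a set $\mathcal H$ of pairs that contains a hub for every node of type 3 and satisfies*
$$\sum_{(u,c)\in\mathcal H}d(u,c)\le(\ln\Delta+O(\log\log n))\,B .$$

*Proof.* Let $v$ have type 3. Consider the admissible layers $c$ for which $(c,c)$ is not private to $v$. By (2) and Lemma 6(b), their values $f_v^c$ sum to at least $1-3/\lambda$.

In each such layer take a flow of value $f_v^c$ from $v$ to $c$ and decompose it into paths. Stop every path at its first node that is not private to $v$. The flow through a pair $(u,c)$ is at most $x_u^c$. So the weights of the private initial parts, multiplied by their flow values, sum to at most $\Lambda_v$. The paths whose initial part weighs more than $\lambda\Lambda_v$ thus carry flow at most $1/\lambda$. All other paths stop at hubs, and hence
$$\sum_{(u,c)\text{ hub for }v}x_u^c\ge1-4/\lambda .$$

Consider the set cover instance in which the pair $(u,c)$ costs $d(u,c)$ and covers the nodes for which it is a hub. We have shown that $x/(1-4/\lambda)$ is a fractional cover. If $(u,c)$ is a hub for $v$, then $u\ne v$, so $u$ has a neighbor $u'$ such that $(u',c)$ is private to $v$. Thus every pair covers at most $K\Delta$ nodes.

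For sets of size at most $s$, the greedy algorithm finds a cover whose cost is at most $1+\ln s$ times that of any fractional cover [7]. We obtain a cover of cost at most $(1+\ln(K\Delta))B/(1-4/\lambda)$. The claim follows from $\ln K=O(\log\log n)$ and $\ln\Delta\le\lambda$. ∎

We now apply Lemma 8 with the penalties
$$\pi(v)=\Lambda_v+\sum_{A\in\mathcal A_v}z_A\kappa_A+\sum_{A:\,h_A=v}z_A\kappa_A,\qquad\pi'(v)=\mathbf 1[v\text{ has type 1}]+\sum_{A\text{ free}:\,h_A=v}z_A .$$
We have $\pi(V)=O(K\Gamma)$. There are at most $\lambda KF$ nodes of type 1, so $\pi'(V)\le(\lambda K+1)F$. Hence
$$\pi(U)=O(\Gamma/\lambda^3)\qquad\text{and}\qquad\pi'(U)\le F.\tag{6}$$
Let $X$ be the set of nodes of type 1 in $U$.

**Lemma 12.** *The clusters of Lemma 8 can be extended to connected clusters with centers $R\cup X$ that cover $V$. Their cost is at most $B\ln\Delta+O(\Gamma\log\log n)$, and their load is $O(\Gamma\log\log n)$. Every $v\in U$ receives a center $\sigma(v)$ with $v\in C_{\sigma(v)}$ and*
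$$d(v,\sigma(v))=O(\lambda^2r_v),\qquad r_{\sigma(v)}\le5\lambda r_v.\tag{7}$$

*Proof.* We handle the nodes of $U$ type by type.

*Type 1.* Every $v\in X$ opens the cluster $\{v\}$, and we set $\sigma(v)=v$.

*Type 2.* Let $A$ be a tied bundle of minimum price in $\mathcal A_v$. Then $\kappa_A\le\lambda\pi(v)$. Let $i\in M_A\cap R$ satisfy $w_A(i)\le5s_A$. We add two outcomes of $T_A$ to $C_i$, one containing $i$ and one containing $v$, and set $\sigma(v)=i$. Both outcomes contain $c_A$, so $C_i$ stays connected.

Every added node $u$ satisfies $d(u,i)\le6w_A(u)$ and $r_i\le5w_A(u)$. So the cost and the load grow by $O(\lambda\pi(v))$. Since $s_A\le w_A(v)\le\lambda r_v$, we also have $d(v,i)\le6\lambda r_v$ and $r_i\le5\lambda r_v$.

*Type 3.* Every remaining node of $U$ picks one of its hubs in $\mathcal H$. Consider a hub $(u,c)$ picked by a non-empty set $Y$ of nodes. Its *leader* $v^*$ is a node of highest rank in $Y$. Let $p$ be a target of $v^*$ in layer $c$ that minimizes $\operatorname{dist}_c(p,u)$. As $(u,c)$ is not private to $v^*$, such a target exists and $\operatorname{dist}_c(p,u)\le\lambda\Lambda_{v^*}$.

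We process the hubs by non-increasing rank of their leaders. Since $p$ outranks $v^*$, the center $i=\sigma(p)$ is already defined when $(u,c)$ is processed. We add to $C_i$ a shortest path from $p$ to $u$ and the legs of all nodes in $Y$. This keeps $C_i$ connected. We set $\sigma(v)=i$ for all $v\in Y$.

To prove (7), note that $p$ outranks every $v\in Y$ and that
$$d(v,p)\le\lambda r_v+\lambda r_{v^*}\le2\lambda r_v.$$
Starting at $v$, follow these steps until a node is reached that is settled or has type 1 or 2. The rank increases in each step. So the radius never increases, and each radius occurs at most $\lambda+1$ times. The steps therefore have total length at most $4\lambda(\lambda+1)r_v$. Together with the bounds for the last node, this gives (7).

It remains to bound the increase caused by the hub $(u,c)$. By (7), applied to $v^*$, both $d(c,i)$ and $r_i$ are $O(\lambda^2r_{v^*})$. The node $p$ was already in $C_i$.

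- Each new node other than $u$ lies on a leg or is an inner node of the path from $p$ to $u$. An inner node is not a target of $v^*$, by the choice of $p$. By (5), all these nodes have weight at least $r_{v^*}$. So each of them adds $O(\lambda^2)$ times its weight to the cost and to the load. Their total weight is at most $2\lambda\sum_{v\in Y}\Lambda_v$.
- The node $u$ adds at most $d(u,c)+O(\lambda^2r_{v^*})$ to the cost and $O(\lambda^2r_{v^*})$ to the load. Here $r_{v^*}\le\lambda\Lambda_{v^*}$, because $v^*$ lies on its own leg.

Over all types, the cost grows by at most $\sum_{(u,c)\in\mathcal H}d(u,c)+O(\lambda^3\pi(U))$ and the load grows by $O(\lambda^3\pi(U))$. Lemma 11 and (6) complete the proof. ∎

### 2.5 Reducing the number of centers

Let $\Psi$ be the load of the clusters of Lemma 12, and let $m=|R|+|X|-k$. If $m\le0$ we are done, so assume $m\ge1$.

The *owner* $o_A$ of a bundle $A$ is a node of minimum weight $w_A$ in $(M_A\cap R)\cup\{\sigma(h_A)\}$. Ties are broken in favor of $\sigma(h_A)$. A *link* is a pair $(A,i)$ with $i\in M_A\cap R$ and $i\ne o_A$, and its mass is $z_A$. It stands for the option of merging $C_i$ into the cluster of $o_A$. Finally, let
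$$\hat\kappa_A=\kappa_A\Big(1+\frac{w_A(o_A)}{s_A}\Big).$$
By Lemma 6(c), assigning all nodes of an outcome of $T_A$ to $o_A$ costs at most $\hat\kappa_A$.

**Lemma 13.**

- *(a) The links of a single representative have total mass at most $1/8$.*
- *(b) All links together have mass at least $m$.*
- *(c) $\sum_Az_A\hat\kappa_A=O(\Gamma)$.*
- *(d) $\sum_{(A,i)\text{ link}}z_A\,|C_i|\,w_A(i)\le2\Psi$.*

*Proof.* (a) If $i$ claimed $A$, then $\sigma(h_A)=i$ and $w_A(i)=s_A$. No member is lighter, so $o_A=i$. The node $i$ is a member with total mass $1$, and it claimed mass at least $7/8$.

(b) The mass of all links equals $|R|$ minus the mass of the bundles with $o_A\in M_A\cap R$. Let $A$ be a free bundle with a settled anchor. By (3) its owner has weight at most $5s_A$, so the owner is not in $M_A\cap R$. These bundles have mass $F-(\pi'(U)-|X|)$, which is at least $|X|$ by (6). Hence the links have mass at least $|R|-(k-|X|)=m$.

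(c) If $h_A$ is settled, then $\hat\kappa_A\le6\kappa_A$ by (3). Otherwise $\hat\kappa_A=O(\lambda^2\kappa_A)$ by (7). So the sum is at most $6\Gamma+O(\lambda^2\pi(U))=O(\Gamma)$.

(d) By Lemma 6(b), $\sum_{A:\,i\in M_A}z_Aw_A(i)\le\bar d_i+r_i\le2r_i$. ∎

A single bundle may offer many more merges than we need, at a correspondingly high price. In that case we use a standard tree splitting argument.

**Lemma 14.** *Let a connected set $S$ contain $N\ge q\ge2$ marked nodes. One can find a connected subset that contains at least $q$ marked nodes and has weight at most $\max_{u\in S}w(u)+3q\,w(S)/N$.*

*Proof.* Root a spanning tree of $S$. While at least $q$ marked nodes remain, take a deepest node $u$ whose subtree contains at least $q$ of them. Form a part from $u$ and just enough of its child subtrees to reach $q$ marked nodes. Delete these child subtrees and unmark $u$.

Every part has fewer than $2q$ marked nodes. If there are $j\ge1$ parts, then $N<2qj+q\le3qj$. The parts without their top nodes are disjoint, so one of them weighs at most $w(S)/j$ without its top node. ∎

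**Lemma 15.** *The number of clusters can be reduced to at most $k$ at an additional cost of $O(\Gamma+\Psi)$.*

*Proof.* Label every center *movable* or *fixed* so that the links $(A,i)$ with $i$ movable and $o_A$ fixed have mass at least $m/4$. A uniformly random labeling achieves this in expectation, and conditional expectations yield such a labeling. We keep only these links.

Next we discard the links with $|C_i|w_A(i)>32\Psi/m$. By Lemma 13(d) they have mass at most $m/16$, so mass at least $3m/16$ remains.

We repeat the following step as long as fewer than $m$ centers have been closed. By Lemma 13(a), the remaining links $(A,i)$ for which $i$ is still open have mass at least $3m/16-m/8=m/16$. Let $Z_A$ be the set of centers $i$ that have such a link with $A$. By Lemma 13(c) there is a bundle with $Z_A\ne\emptyset$ and $\hat\kappa_A=O(\Gamma|Z_A|/m)$. By Lemma 6(d), some outcome $S$ of $T_A$ contains at least half of $Z_A$. For $Z=S\cap Z_A$ we thus have
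$$\kappa_A\le\hat\kappa_A=O(\Gamma|Z|/m).$$

*Case 1: $|Z|\le m$.* Some outcome $S'$ of $T_A$ meets $C_{o_A}$, because $o_A$ is a member of $A$ or $h_A\in C_{o_A}$. We add $S$, $S'$ and the clusters $C_i$ with $i\in Z$ to $C_{o_A}$, and we close the centers in $Z$. The resulting cluster is connected.

The two outcomes cost at most $2\hat\kappa_A$. Only fixed clusters ever grow, so each $C_i$ with $i\in Z$ still has its original size. Moving it costs at most
$$|C_i|\,d(i,o_A)\le2|C_i|\,w_A(i)\le64\Psi/m.$$
Thus we pay $O((\Gamma+\Psi)/m)$ per closed center. All steps of this kind together close fewer than $2m$ centers.

*Case 2: $|Z|>m$.* By Lemma 14 with $q=m+1$ and by (1), there is a connected set $S'\subseteq S$ of weight $O(\Gamma)$ that contains $m+1$ centers from $Z$. We replace their clusters by a single cluster, namely their union together with $S'$. Its center is a node of $S'$ of minimum weight $w_A$.

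Every $u\in S'$ is within distance $2w_A(u)$ of the new center. So the cost grows by at most $2w_A(S')+(m+1)\cdot64\Psi/m=O(\Gamma+\Psi)$. This step alone removes $m$ clusters, and we stop. ∎

*Proof of Theorem 2.* Lemmas 12 and 15 yield a feasible solution of cost at most
$$B\ln\Delta+O(\Gamma\log\log n)=\big(\ln\Delta+O((\log\log n)^2)\big)B,$$
and $B\le\mathrm{OPT}$. All steps are deterministic and run in polynomial time. ∎

### 2.6 Assignment version

*Proof of Theorem 3.* We restrict the LP to the layers of the given centers and construct the bundles as before.

In Section 2.3, let $R$ be the set of given centers, let $h_A=c_A$, and call every close bundle usable. Each sample is then added to the cluster of its own layer and costs at most its weight. Every node $v$ with a parent is settled and satisfies $d(v,\sigma(v))\le r_v$.

In Section 2.4, treat every bundle $A$ as tied, with $i=c_A$. This node lies in every outcome of $T_A$. There are now no nodes of type 1, so no center is added and Step 4 is not needed.

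The bounds on the cost and on $d(v,\sigma(v))$ in Lemmas 8 and 12 hold with the same proofs. They do not depend on the bounds on the load and on $r_{\sigma(v)}$, which serve only Step 4. ∎

## A Decomposing a Layer

In this appendix we prove Theorem 5. For edge capacities, decompositions of this kind follow from arborescence packing [1]. For node capacities we proceed differently. We arrange the nodes in polylogarithmically many levels and cover each node fractionally by connected pieces that reach a higher level. We then assemble the pieces from the top down.

Write $w\cdot x=\sum_uw(u)x_u$. We first raise every capacity below $n^{-4}$ to $n^{-4}$. This adds at most $1\le w(c)x_c$ to $w\cdot x$. The flow condition is preserved, because a raised node can send its flow along any path. Let $q_v$ be $x_v$ rounded down to a power of two. These numbers take $O(\lambda)$ values.

For node weights $\ell$, let $\operatorname{dist}_\ell(v,u)$ be the minimum $\ell$-weight of a path from $v$ to $u$, not counting $u$.

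### A.1 Choosing levels

Suppose that every node $v$ has a level $\operatorname{lev}(v)$. We call $v$ a *record* at $u$ if no node $h$ of higher level satisfies $\operatorname{dist}_w(h,u)\le\operatorname{dist}_w(v,u)$. Let $K_u$ be the largest number of records at $u$ that share a level. Since $u$ is a record at itself, $K_u\ge1$.

**Lemma 16.** *One can compute levels in $\{1,\dots,L\}$, with $L=O(\lambda^4)$, such that*

- *(a) $c$ is the only node on level $L$;*
- *(b) $\operatorname{lev}(h)>\operatorname{lev}(v)$ implies $q_h\ge q_v$;*
- *(c) $\sum_uK_uw(u)x_u=O(w\cdot x)$.*

*Proof.* Let $\delta=\lambda^{-2}$. For $v\ne c$ draw independent integers $g_v\ge0$ with $\Pr[g_v\ge j]=(1-\delta)^j$. The levels are given by the lexicographic order of the pairs $(q_v,g_v)$, with $c$ placed above all of them.

Fix $u$. For each value of $q$, list the nodes $v\ne c$ with $q_v=q$ by non-decreasing $\operatorname{dist}_w(v,u)$. Call a node a *tie* if its $g$-value equals the maximum $g$-value of its predecessors in the list. No predecessor of a record has a larger $g$-value. So on each level every record except the first is a tie, and $K_u$ is at most one plus the number of ties.

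By symmetry, the $i$-th node of a list strictly exceeds all its predecessors with probability at most $1/i$. Moreover, $\Pr[g_v=j]=\frac\delta{1-\delta}\Pr[g_v>j]$ for every $j$. Hence this node is a tie with probability at most $2\delta/i$. Summing over the $O(\lambda)$ lists, the expected number of ties is $O(\delta\lambda^2)=O(1)$.

Now cap all values $g_v$ at $2\lambda^3$, so that $L=O(\lambda^4)$. The cap changes some value with probability at most $1/n$, so it adds at most $1$ to the expected number of ties. The probability that a given node is a tie is easy to compute when some values are fixed. We apply the method of conditional expectations to the numbers of ties at all nodes $u$, weighted by $w(u)x_u$. This gives (c). ∎

### A.2 Covering by pieces

A *piece* is a pair $(S,h)$, where $S$ is a connected set and $h\in S$ is its *head*. It *serves* the nodes of $S$ whose level is lower than that of $h$.

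**Lemma 17.** *One can compute polynomially many pieces with values $z_{S,h}>0$ such that $\sum z_{S,h}\,w(S)=O(w\cdot x)$ and the pieces serving any node $v\ne c$ have total value at least $x_v$.*

*Proof.* This is a covering LP. Its dual has variables $\alpha_v\ge0$ for $v\ne c$ and maximizes $\sum_vx_v\alpha_v$ subject to
$$\sum_{v\text{ served by }(S,h)}\alpha_v\le w(S)\qquad\text{for every piece }(S,h).\tag{8}$$
We show that (8) implies $\sum_vx_v\alpha_v\le\Theta$, where $\Theta=28\sum_uK_uw(u)x_u$.

Let $\beta_v=\alpha_v/14$. In the spirit of [14], we grow a moat of width $\beta_v$ around each node $v\neq c$. We go through the levels from the bottom up and maintain residual weights, starting with $\ell_1=w$. For $v$ on level $j<L$ let
$$y_v(u)=\min\{\beta_v,\ \operatorname{dist}_{\ell_j}(v,u)+\ell_j(u)\}-\min\{\beta_v,\ \operatorname{dist}_{\ell_j}(v,u)\},$$
and then set
$$\ell_{j+1}(u)=\max\Big\{0,\ \ell_j(u)-\sum_{v:\operatorname{lev}(v)=j}y_v(u)\Big\}.$$
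Note that $0\le y_v(u)\le\min\{\beta_v,\ell_j(u)\}$.

Let $Q_{vu}$ be a path from $v$ to $u$ of minimum $\ell_j$-weight and, among these, of minimum $w$-weight. Here both ends are counted.

*Claim 1. For every $v$ on a level $j<L$ and every $u$, we have $w(Q_{vu})\le2\ell_j(Q_{vu})$.*

We first note a consequence. Suppose that the claim holds for $v$ and that $y_v(u)>0$. Then $\ell_j(Q_{vu}-u)<\beta_v$. Hence every node $u'$ of $Q_{vu}-u$ has $y_v(u')=\ell_j(u')$. Moreover, $Q_{vu}-u$ is either empty or an optimal path to the predecessor of $u$. Therefore
$$y_v(u)>0\quad\Longrightarrow\quad w(Q_{vu}-u)\le2\beta_v\ \text{ and }\ \ell_{j+1}(Q_{vu}-u)=0.\tag{9}$$

We prove the claim by induction on $j$. Let $Q=Q_{vu}$, and let $Z$ be the set of nodes $v'$ below level $j$ with $y_{v'}(Q)>0$. By (9), each $v'\in Z$ can be attached to $Q$ with additional weight at most $2\beta_{v'}$. This gives a piece with head $v$ that serves $Z$. By (8), $14\beta(Z)\le w(Q)+2\beta(Z)$, so $\beta(Z)\le w(Q)/12$.

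Fix $v'\in Z$, and let $a$ and $b$ be the first and the last node of $Q$ on which $y_{v'}$ is positive. By (9), the union of $Q_{v'a}$ and $Q_{v'b}$ contains a path from $a$ to $b$ whose inner nodes have $\ell_j$-weight $0$ and $w$-weight at most $4\beta_{v'}$. By the choice of $Q$, its nodes strictly between $a$ and $b$ therefore also have $w$-weight at most $4\beta_{v'}$. Adding the contributions of $a$ and $b$ gives $y_{v'}(Q)\le6\beta_{v'}$. It follows that
$$w(Q)-\ell_j(Q)\le\sum_{v'\in Z}y_{v'}(Q)\le6\beta(Z)\le w(Q)/2,$$
which proves Claim 1.

*Claim 2. For every $v\ne c$ we have $x_v\beta_v\le\sum_uy_v(u)x_u$.*

Let $j=\operatorname{lev}(v)$. The piece $(Q_{vc},c)$ serves $v$. So $14\beta_v\le w(Q_{vc})\le2\ell_j(Q_{vc})$, and in particular $\operatorname{dist}_{\ell_j}(v,c)+\ell_j(c)\ge\beta_v$.

Adjacent nodes $u,u'$ satisfy $\operatorname{dist}_{\ell_j}(v,u')\le\operatorname{dist}_{\ell_j}(v,u)+\ell_j(u)$. Hence the values $y_v$ along any path from $v$ to $c$ telescope to at least $\beta_v$. Summing over the paths of a flow of value $x_v$ proves Claim 2.

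*Claim 3. For every $u$ we have $\sum_vy_v(u)\le2K_uw(u)$.*

Assume that the sum is positive. Let $j$ be the highest level that contributes to it, and let $Z$ be the set of contributing nodes on this level. Then $\ell_j(u)>0$, so all lower levels together contribute less than $w(u)$.

If all nodes of $Z$ are records at $u$, then level $j$ contributes at most $K_uw(u)$. Otherwise, by (9), there are $v\in Z$ and a node $h$ of higher level with
$$\operatorname{dist}_w(h,u)\le\operatorname{dist}_w(v,u)\le2\beta_v.$$
A shortest path from $h$ to $u$ and the paths $Q_{v'u}$ for $v'\in Z$ form a piece with head $h$. It serves $Z$ and has weight at most $w(u)+4\beta(Z)$. By (8), $10\beta(Z)\le w(u)$, so level $j$ contributes at most $\beta(Z)\le w(u)$. This proves Claim 3.

Claims 2 and 3 give $\sum_vx_v\alpha_v\le\Theta$.

It remains to compute a primal solution, which we do as in [3]. For a given $\alpha\ge0$, the argument above uses (8) only for polynomially many pieces, and these are found by shortest path computations. If $\sum_vx_v\alpha_v\ge2\Theta$, then one of them must be violated. We thus have a separation oracle for the empty polyhedron defined by $\alpha\ge0$, (8) and $\sum_vx_v\alpha_v\ge2\Theta$.

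The ellipsoid method [16] finds polynomially many constraints (8) that already make this polyhedron empty. By LP duality, the covering LP restricted to the corresponding pieces has value at most $2\Theta$. This is $O(w\cdot x)$ by Lemma 16. ∎

### A.3 Assembling the pieces

The following top-down rounding resembles that of Garg, Konjevod and Ravi [12]. Its analysis uses only the marginal probabilities, which allows us to keep the distribution explicit.

*Proof of Theorem 5.* Let $t=\lceil\ln(2L)\rceil=O(\log\log n)$. We maintain a distribution over connected sets $T\ni c$, starting with $T=\{c\}$, and we write $p_v=\Pr[v\in T]$.

We process the pieces of Lemma 17 by non-increasing level of their heads. For a piece $(S,h)$ with value $z$, let $\rho$ be $\min\{1,tz/p_h\}$ rounded up to a power of two. If $h\in T$, we add $S$ to $T$ with probability $\rho$. This increases the expected weight by at most $2tz\,w(S)$. So the final expected weight is $O(t\,w\cdot x)$.

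We claim that
$$p_v\ge\Big(1-\frac1{2L}\Big)^{L-\operatorname{lev}(v)}q_v$$
holds as soon as all pieces with heads above $v$ have been processed. In particular, $p_h>0$ whenever we divide by it.

The claim is true for $c$, and we proceed by downward induction on the level. For $v\ne c$ let
$$N=\Big(1-\frac1{2L}\Big)^{L-\operatorname{lev}(v)-1}q_v\le x_v.$$
When a piece $(S,h)$ serving $v$ is processed, we have $p_h\ge N$ by induction and Lemma 16(b). The value $p_v$ then grows by
$$\rho\Pr[h\in T,\ v\notin T]\ge\rho\,(p_h-p_v).$$
Suppose that $p_v<N$ before this step. If $\rho=1$, then $p_v\ge N$ afterwards. Otherwise $\rho\ge tz/p_h$, and the increase is at least $tz(1-p_v/N)$. In both cases the deficit $\max\{0,N-p_v\}$ is multiplied by at most $e^{-tz/N}$.

The pieces serving $v$ have total value at least $x_v\ge N$. So the final deficit is at most $Ne^{-t}\le N/(2L)$, which proves the claim. In the end, $p_v\ge q_v/2\ge x_v/4$ for all $v$.

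Processing a piece at most doubles the support of the distribution. After each piece, we replace the distribution by a basic feasible solution of the linear system that prescribes all values $p_v$, including $p_c=1$, on the current support. This leaves at most $n$ sets and changes neither the marginals nor the expected weight. The system has a $0/1$ matrix, so a common denominator of the probabilities grows by a factor of at most $n!/\rho$ per piece. Hence the computation takes polynomial time.

Finally, take the union of eight independent copies of $T$. It is connected, it has at most $n^8$ outcomes, and its expected weight is $O(\log\log n)\,w\cdot x$. It contains $v$ with probability at least $1-e^{-2x_v}$. This is at least $\min\{x_v,3/4\}$, by concavity and because $1-e^{-3/2}>3/4$. ∎

## B Hardness Result

We use two known results.

- For every $\epsilon>0$, it is NP-hard to approximate set cover within $(1-\epsilon)\ln N$, where $N$ is the size of the instance [8].
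- There is a constant $C$ such that, for all sufficiently large $D$, it is NP-hard to approximate dominating set in graphs of maximum degree $D$ within $\ln D-C\ln\ln D$ [6].

The reduction is that of [10, 15], with its two high-degree nodes replaced by paths.

*Proof of Theorem 4.* Let $S_1,\dots,S_M$ be a set cover instance. On the real line, place nodes $a_j$ and $u_j$ at position $0$ and a node $b_j$ at position $1$, for every $j\le M$. For every element $e$, place a node $v_e$ at position $1$. The connectivity graph contains the paths $a_1,\dots,a_M$ and $b_1,\dots,b_M$. In addition, $u_j$ is adjacent to $a_j$, to $b_j$, and to all $v_e$ with $e\in S_j$. Let $k=2$.

A cover $J$ yields a solution of cost $|J|$ with centers $a_1$ and $b_1$. The first cluster consists of all nodes at position $0$. The second consists of all nodes at position $1$ and the nodes $u_j$ with $j\in J$.

Conversely, we turn any solution into a cover whose size is at most its cost. If the cost is at least $M$, we take all sets. Otherwise, since each position holds more than $M$ nodes, the two centers lie at different positions, and the cluster centered at position $1$ has at least two nodes. For every element $e$, one of the following then holds.

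- The node $v_e$ lies in the cluster centered at position $0$, where it pays $1$. We pick any set containing $e$.
- The node $v_e$ has a neighbor $u_j$ in the cluster centered at position $1$, where $u_j$ pays $1$. We pick $S_j$.

The picked sets form a cover, and their number is at most the cost. So the reduction preserves approximation factors, also when $a_1$ and $b_1$ are prescribed as centers.

We have $n=O(N)$, which gives the first bound. If the sets are the closed neighborhoods of a graph of maximum degree $D$, then the connectivity graph has maximum degree at most $D+3$. This gives the second bound. ∎
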